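# Neural control variates for MCMC can be trained in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for neural control variates assume exact minimisation of a non-convex empirical variance, and their rates suffer from the curse of dimensionality. We give a training algorithm whose cost is polynomial in the dimension $d$ for every smooth target satisfying a Poincaré inequality. It post-processes one trajectory of the proximal sampler. Its output is a deep network whose Stein control variate is within $\varepsilon$ of the best norm-bounded shallow network of any width. For polynomial activations of degree $k$, the cost is $k^{O(k)}\mathrm{poly}(d,1/\varepsilon)$. For band-limited activations, such as the sine, and sub-Gaussian targets, it is $\mathrm{poly}(d,1/\varepsilon)$. As a consequence, when a strongly convex potential is a quadratic plus an unknown band-limited network, expectations can be computed in polynomial time from $\mathrm{poly}(d)\,\varepsilon^{-2+c}$ evaluations, where $c>0$ is absolute. No linear class of polynomial dimension matches our variance guarantee. Under a standard hardness assumption, no efficient algorithm using independent samples matches it either.

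**Keywords:** variance reduction, MCMC, neural networks, Stein operator, tensor trains, computational complexity.

## 1. Introduction

Markov chain Monte Carlo (MCMC) approximates an expectation $\pi(f)$ under a density $\pi\propto e^{-U}$ on $\mathbb R^d$ by averaging $f$ along a chain with kernel $\mathsf P$. After $N$ steps the mean squared error is about $V_\infty(f)/N$, where
$$V_\infty(f)=\operatorname{Var}_\pi(f)+2\sum_{s\ge1}\operatorname{Cov}_\pi(f,\mathsf P^sf).$$
This constant can be lowered by subtracting from $f$ a Stein control variate
$$g_\varphi=\Delta\varphi-\langle\nabla U,\nabla\varphi\rangle,\qquad \pi(g_\varphi)=0 .$$
The function $\varphi$ may be a polynomial [2, 22, 27], a kernel expansion [23] or a neural network [26, 29]. It is fitted on a training trajectory, for example by empirical spectral variance minimisation [7].

Belomestny, Goldman, Naumov and Samsonov [6] analysed this procedure for deep networks. For strongly convex $U$ and Hölder smoothness $\beta+1$, they showed that $n$ training steps give an asymptotic variance of order $n^{-\beta/(2\beta+d)}$, up to logarithms. Three questions remain:

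- Their estimator is an exact minimiser over an exponentially large net. Can a good network be found efficiently?
- Their rate is informative only when $n$ is exponential in $d$. Can the Monte Carlo rate be improved without that price?
- They suggest that networks achieve something that polynomials and kernels cannot. Can this be proved?

We answer all three for norm-bounded shallow networks of unrestricted width. Theorem 1 and Corollary 1 give an efficient algorithm that competes with the whole class. They assume neither that $U$ is convex nor that the Poisson equation has a solution in the class. Theorem 2 improves the Monte Carlo exponent by an absolute constant, with polynomial dependence on $d$. For comparison, Hölder-type assumptions improve the exponent only by $O(1/d)$ [23], and for normalising constants of general strongly log-concave targets the exponent $2$ is optimal in high dimension [17]. Propositions 1 and 2 show that both the nonlinearity of the class and the dependence in the data are needed.

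The method rests on the autocorrelation of the chain. The gradient of the variance with respect to a polynomial of degree $j$ is a tensor with $d^j$ entries. We show that it is, up to a small error, the symmetric part of the mean of a time-ordered sum along the trajectory. Such a tensor can be compressed one index at a time, provided two independent continuations from a common state are available. A reversible chain supplies them: its future and its past. A Lagrange multiplier then removes the non-symmetric part.

The closest algorithmic work on control variates is [26], which analyses stochastic optimisation for linear classes and leaves networks open. In learning theory, fully polynomial algorithms using independent Gaussian samples are known for networks with *positive* outer weights, with cosine [14] or ReLU [13, 30] activations. With Gaussian inputs and free choice of query points, [15] gives agnostic algorithms that are polynomial in $d$ and exponential in $1/\varepsilon$. Here the weights have arbitrary signs, the target is neither Gaussian nor a product measure, and the training algorithm chooses no points.

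Several ingredients come from earlier work:

- Searching one index at a time goes back to Goldreich and Levin [18]. The tensor version follows [4, 21, 24].
- Li and Liu [21] introduced the use of Appell tensors, and of low-rank estimators for them, under a Poincaré inequality. Lemmas 1 and 2 are variants of their estimates.
- That random-walk data can make learning easier is known on the Boolean cube [9, 11].
- Hermite expansions in the noise of a sampler were used for variance reduction in [8], and coupled approximating chains in [25].

The new steps are Lemma 5, which extracts the required tensors from one trajectory, and the symmetrisation in Lemma 4.

Section 2 fixes notation, Section 3 describes the algorithm and Section 4 lists the assumptions. Section 5 states the results and Section 6 discusses their limits. The theorems are proved in Section 7. The appendices treat activation functions and the two lower bounds.

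## 2. Notations and definitions

The letters $c,C$ denote positive absolute constants, and $c_R,C_R$ denote constants depending only on $R$. We write $\|\cdot\|_q$ for the $L^q$ norm, taken under $\pi$ for functions on $\mathbb R^d$. The mean of $\pi$ is $\bar x$, and $e_1,\dots,e_d$ is the standard basis.

**Tensors.** The space $\mathbb T_j=(\mathbb R^d)^{\otimes j}$ carries the Euclidean norm $\|\cdot\|$, and $\operatorname{Sym}$ is the orthogonal projection onto symmetric tensors. For $w\in\mathbb T_i$, the tensor $S\cdot w$ is the contraction of $w$ with the last $i$ indices of $S$. For $S\in\mathbb T_j$ we put
$$S[v_1,\dots,v_j]=\langle S,v_1\otimes\dots\otimes v_j\rangle,\qquad [S]=\sup_{\|u\|=1}|\langle S,u^{\otimes j}\rangle| .$$
A *tensor train* of rank $r$ is a tensor given as a matrix product $T[v_1,\dots,v_j]=M_1(v_1)\cdots M_j(v_j)$. Each $M_l(v)$ is linear in $v$ and has size at most $r\times r$.

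**Appell tensors.** Let $M(\theta)=\pi(e^{\langle\theta,\cdot\rangle})$. Symmetric tensor-valued polynomials $A_j$ are defined by the expansion at $\theta=0$
$$e^{\langle\theta,x\rangle}/M(\theta)=\sum_{j\ge0}\langle A_j(x),\theta^{\otimes j}\rangle. \tag{2.1}$$
Thus $A_0=1$. For $j\ge1$ we have $\pi(A_j)=0$ and $\partial_iA_j=\operatorname{Sym}(e_i\otimes A_{j-1})$. We set $A_{-1}=0$.

**Computation.** We count operations on real numbers, allowing elementary functions, Gaussian random numbers and exact eigendecompositions at polynomial cost. A *circuit* is an arithmetic circuit, and a circuit for a tensor computes its multilinear form.

As in [6], the ReCU activation is $\sigma(t)=(t\vee0)^3$. We have $t^3=\sigma(t)-\sigma(-t)$. Both $t$ and $t^2$ are affine combinations of shifted cubes, and products are differences of squares. Hence every circuit can be written as a deep ReCU network of polynomial size.

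## 3. Sampler, control variates and training algorithm

Suppose $\|\nabla^2U\|_{\rm op}\le\kappa$ and put $h=1/(4\kappa d)$. The proximal sampler [20] is the two-block Gibbs sampler
$$Y_t=X_{t-1}+\sqrt h\,\xi_t,\quad \xi_t\sim\mathcal N(0,I),\qquad X_t\mid Y_t\ \propto\ \exp\Big(-U(x)-\frac{\|x-Y_t\|^2}{2h}\Big).$$
At this step size the second draw can be made exactly by rejection sampling [10, Section 4.2]. From now on, $\mathsf P$ and $V_\infty$ refer to the chain $(X_t)$. The operator $\mathsf P$ is self-adjoint and positive semidefinite on $L^2(\pi)$.

We treat three criteria together:
$$\Psi_1(\varphi)=hV_\infty(f-g_\varphi),\qquad \Psi_2(\varphi)=\operatorname{Var}_\pi(f-g_\varphi),\qquad \Psi_3(\varphi)=\operatorname{Var}_\pi(f-\varphi).$$
The first is the criterion of [6], expressed on the time scale $1/h$ of the chain. The second is the ordinary variance, and the third is a regression problem needed for Theorem 2. We minimise them by the Frank–Wolfe method [16], with parameters $\Lambda,\gamma,N$ specified in Section 7.1.

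> **Algorithm 1.**
> *Input:* one trajectory $(X_t,Y_t,f(X_t),\nabla U(X_t))_{t\le n}$ and a degree $k$.
> Set $\varphi_0=0$. For $l=0,\dots,N-1$:
> 1. For each $j\le k$, use forward and backward pieces of the trajectory to find a symmetric $T_j$ with $\|T_j\|\le1$. It is chosen so that $\langle T_j,A_j\rangle$ is nearly as good a descent direction at $\varphi_l$ as every $\pm\langle u^{\otimes j},A_j\rangle$ with $\|u\|=1$ (Lemmas 4 and 5).
> 2. Approximate $\langle T_j,A_j\rangle$ by an explicit polynomial $p_j$ (Lemma 2).
> 3. Set $\varphi_{l+1}=(1-\gamma)\varphi_l+\gamma\Lambda(p_1+\dots+p_k)$.
>
> *Output:* $\hat\varphi=\varphi_N$, written as a ReCU network.

## 4. Assumptions

**(PI)** $U\in C^2(\mathbb R^d)$ satisfies $\|\nabla^2U\|_{\rm op}\le\kappa$ with $\kappa\ge1$, and $\operatorname{Var}_\pi(F)\le\pi(\|\nabla F\|^2)$ for all smooth $F$.

The Poincaré constant has been normalised to one by scaling. The assumption covers all smooth 1-strongly convex potentials and many non-convex ones. It implies that $\pi$ has exponential tails [3], so (2.1) makes sense. By [10, Theorem 4], each step of the sampler contracts the $\chi^2$-divergence to $\pi$ by the factor $(1+h)^{-2}$. Equivalently,
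$$\|\mathsf P^sF-\pi(F)\|_2\le(1+h)^{-s}\|F-\pi(F)\|_2 . \tag{4.1}$$

**(F)** $\|f\|_{16}\le B$, where $B\ge1$.

No smoothness of $f$ is required. For non-polynomial activations we add a tail condition, which also holds when $U$ is 1-strongly convex [3].

**(SG)** $\pi(e^{\langle\theta,\cdot-\bar x\rangle})\le e^{\|\theta\|^2/2}$ for all $\theta\in\mathbb R^d$.

In Theorem 1 and Corollary 1 the chain is stationary. A start with finite $\chi^2$-divergence is reduced to this case by a burn-in, using (4.1).

## 5. Variance reduction in polynomial time

Let $\mathcal P_k(B)$ be the class of shallow networks with power activations,
$$\varphi(x)=c_0+\sum_{l\ge1}c_l\langle u_l,x-\bar x\rangle^{j_l},\qquad \|u_l\|=1,\quad 1\le j_l\le k,\quad \sum_{l\ge1}|c_l|\le B .$$
The number of neurons is finite but unrestricted.

**Theorem 1.** *Assume (PI) and (F). Let $\Psi\in\{\Psi_1,\Psi_2,\Psi_3\}$, $k\ge1$ and $\varepsilon,\delta\in(0,1/2]$, and put*
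$$K=\frac{k^k\,d\,\kappa B}{\varepsilon\delta}.$$
*Algorithm 1 reads at most $K^C$ steps of one stationary trajectory and performs at most $K^C$ operations. It returns a polynomial $\hat\varphi$, written as a ReCU network of size at most $K^C$, such that with probability at least $1-\delta$*
$$\Psi(\hat\varphi)\le\inf_{\varphi\in\mathcal P_k(B)}\Psi(\varphi)+\varepsilon .$$

The control variate $g_{\hat\varphi}$ has mean exactly zero, and evaluating it at $x$ uses the target only through $\nabla U(x)$. By polarisation, every monomial of degree at most $k$ in $x-\bar x$ belongs to $\mathcal P_k(e^k)$. The theorem therefore also covers polynomial control variates with $\ell^1$-bounded coefficients, as in [27], without forming their $\binom{d+k}{k}$ features.

For a general activation $\sigma$ and $R\ge1$, let $\mathcal N_\sigma(B,R)$ consist of the networks of any width
$$\varphi(x)=\sum_lc_l\,\sigma(\langle\omega_l,x-\bar x\rangle+b_l),\qquad \sum_l|c_l|\le B,\quad\|\omega_l\|\le R .$$
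We call $\sigma$ *band-limited* if $|\sigma^{(j)}|\le1$ for all $j\ge1$. Examples are $\sin t$ and the increasing sigmoid $\int_0^t4s^{-2}\sin^2(s/2)\,ds$. For band-limited $\sigma$ the biases $b_l$ are arbitrary. Otherwise we require $|b_l|\le R$.

**Corollary 1.** *Assume (PI), (F) and (SG), and put $E=100\kappa B^2/\varepsilon$. Theorem 1 holds with $\mathcal P_k(B)$ replaced by $\mathcal N_\sigma(B,R)$ and with $K^C$ replaced by $C_R(d/\delta)^C\,\mathcal C_\sigma(E)$, where:*

| activation $\sigma$ | $\mathcal C_\sigma(E)$ |
|---|---|
| band-limited | $E^{C}$ |
| erf, GELU | $E^{C_R\log\log E}$ |
| tanh, softplus | $\exp(C_R\log^2E\,\log\log E)$ |
| ReCU | $\exp(C_RE^2\log E)$ |

The exponent of $d$ is absolute in every row. In the first row the cost is also polynomial in the accuracy, and this is enough to change the rate of integration.

**Theorem 2.** *Suppose that $I\preceq\nabla^2U\preceq\kappa I$ and $\nabla U(0)=0$. Suppose also that $U$ is the sum of a quadratic polynomial and an element of $\mathcal N_\sigma(B,R)$ with $\sigma$ band-limited. Let $|f|\le B$ and $\varepsilon\in(0,1/2]$. There is an algorithm that knows only $\kappa,B,R$ and has oracles for $f$ and $(U,\nabla U)$, with the following properties.*

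1. *It estimates $\pi(f)$ within $\varepsilon$ with probability at least $3/4$.*
2. *It runs in time $C_R(d\kappa B/\varepsilon)^C$.*
3. *It evaluates $(U,\nabla U)$ at most $C_R(d\kappa B)^C\varepsilon^{-2+c}$ times. If $f\in\mathcal N_\sigma(B,R)$, the same bound holds for evaluations of $f$.*

The next statement, an argument in the style of Barron [5], separates networks from linear classes.

**Proposition 1.** *Let $\pi=\mathcal N(0,I_d)$, let $u$ be uniform on the unit sphere, and put $f_u=g_{\cos\langle u,\cdot\rangle}$. For every $s$ there are $c_s>0$ and $d_s$ such that, for all $d\ge d_s$ and every subspace $\mathcal G\subset L^2(\pi)$ of dimension at most $d^s$,*
$$\mathsf E_u\inf_{g\in\mathcal G}\operatorname{Var}_\pi(f_u-g)\ge c_s,\qquad \mathsf E_u\inf_{g\in\mathcal G}hV_\infty(f_u-g)\ge c_s .$$

This applies to any polynomial basis of that size fixed in advance. It also applies to any fixed kernel centred at polynomially many training points. On the same integrands, Corollary 1 makes the variance smaller than any prescribed power of $1/d$ in polynomial time.

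For the last statement, recall the *sparse parity problem*. One observes independent pairs $(s,y)$ with $s$ uniform on $\{\pm1\}^d$. The task is to decide whether $y$ is a fair coin, or equals $\prod_{i\in J}s_i$ flipped with probability $1/4$ for an unknown set $J$ of size $k$. The best known algorithms take time $d^{\Omega(k)}$ [28], and it is a standard assumption that the exponent must grow with $k$.

**Proposition 2.** *Suppose some algorithm attains the conclusion of Theorem 1 for $\pi=\mathcal N(0,I_d)$ and $\Psi_2$, using only values of $f$ at independent draws from $\pi$. Then the sparse parity problem can be solved in time $(k^kd)^{O(1)}$.*

Under that assumption, thinning the chain until its draws are independent destroys the guarantee.

## 6. Conclusion

One MCMC trajectory suffices to train a neural control variate at a cost polynomial in the dimension. For band-limited networks, the same algorithm improves the Monte Carlo exponent by a dimension-free amount.

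The results have several limits. The dependence on $1/\varepsilon$ is polynomial only for band-limited activations and for polynomial activations of fixed degree. We do not know whether this can be achieved for tanh or ReCU. The output is a deep network, while the comparison class is shallow. Theorem 2 saves evaluations of the target, and its total arithmetic cost exceeds $\varepsilon^{-2}$. The exponents are large and have not been optimised, so we report no numerical study.

Natural next questions are the best value of $c$, the extension to other reversible samplers, and whether gradient-based training can exploit the same forward–backward statistics.

## 7. Proofs

### 7.1. Proof of Theorem 1

We call a quantity *polynomial* if it is at most $K^C$. In particular $k!$, $C^k$, $1/h$ and $(\log K)^k\le k!\,K$ are polynomial. All tensors below have order at most $k$. By Lemma 6 we may assume that every random estimate uses a fresh, independent, stationary segment of the trajectory.

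**Definition.** A tensor $S\in\mathbb T_j$ is *$H$-accessible* if the following two conditions hold.

(a) There are positive semidefinite operators $\Gamma_i$ on $\mathbb T_i$, $0\le i\le j$, with
$$\|S\cdot w\|^2\le\langle w,\Gamma_iw\rangle\quad(w\in\mathbb T_i),\qquad\operatorname{tr}\Gamma_i\le H. \tag{7.1}$$

(b) For tensor trains $w,w'\in\mathbb T_i$ of norm at most one, we can generate unbiased estimators of $\langle w,\Gamma_iw'\rangle$ and, when $i=j$, of $\langle S,w\rangle$. Each has variance at most $H$. Its cost is polynomial in $K$, in the ranks, and in the size of any circuit used to define $S$.

We say *accessible* when $H$ is polynomial.

**Step 1. The criterion.** Let $\mathcal L\varphi=g_\varphi$ for $\Psi_1,\Psi_2$, and let $\mathcal L\varphi=\varphi$ for $\Psi_3$. Put
$$\Sigma F=\sum_{s\ge0}\mu_s(\mathsf P^sF-\pi(F)),$$
where $\mu=(h,2h,2h,\dots)$ for $\Psi_1$ and $\mu=(1,0,0,\dots)$ otherwise. By (4.1), $0\preceq\Sigma\preceq3$. With $\bar f=f-\mathcal L\varphi$ and $\rho=\Sigma\bar f$ we have $\Psi(\varphi)=\pi(\bar f\rho)$, and therefore
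$$0\le\Psi(\varphi+\psi)-\Psi(\varphi)+2\pi(\rho\,\mathcal L\psi)\le3\|\mathcal L\psi\|_2^2 . \tag{7.2}$$

Define $\|\psi\|_W=\|\psi\|_{32}+\|\nabla\psi\|_{32}+\|\nabla^2\psi\|_{32}$. Since $\pi(\nabla U)=0$, Lemma 1 gives $\|\nabla U\|_{32}\le32\kappa\sqrt d$. Hence
$$\|\mathcal L\psi\|_{16}\le33\kappa\sqrt d\,\|\psi\|_W . \tag{7.3}$$

**Step 2. The comparison class.** For a unit vector $u$ let $m_i=\pi(\langle u,\cdot-\bar x\rangle^i)$. Lemma 1 gives $|m_i|\le(2k)^k$ for $i\le k$. From (2.1),
$$\langle u,x-\bar x\rangle^j=\sum_{i=0}^j\frac{j!}{(j-i)!}\,m_{j-i}\,\langle A_i(x),u^{\otimes i}\rangle .$$
Thus every $\varphi^*\in\mathcal P_k(B)$ is a constant plus $\sum_{j=1}^k\langle T_j^*,A_j\rangle$. Each $T_j^*$ is a combination of tensors $u^{\otimes j}$ whose absolute coefficients sum to at most $\Lambda=(2k^2)^kB$. Setting $G_j=\pi(\rho\,\mathcal LA_j)$ and using $\pi(\rho)=0$, we obtain
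$$\pi(\rho\,\mathcal L\varphi^*)\le\Lambda\sum_{j=1}^k[G_j]. \tag{7.4}$$

**Step 3. A descent direction.** Put $W_0=4k\,32^k\Lambda$ and $\tau=\varepsilon/(16k\Lambda)$. Suppose $\varphi$ is given by a circuit and $\|\varphi\|_W\le W_0$. By (7.3), $\|\bar f\|_{16}$ is polynomial. Automatic differentiation evaluates $\bar f$ along the trajectory.

Since $\pi(\mathcal LA_j)=0$ for $j\ge1$, adding a constant to $\rho$ does not change $G_j$. By (7.3), Lemma 1 and duality, the map $\rho\mapsto G_j$ has polynomial norm on $L^2(\pi)$. By (4.1), for a polynomial $n_0$ we may therefore replace $\rho$ by
$$r(x)=\mathsf E_x[\ell],\qquad \ell=\sum_{s=0}^{n_0}\mu_s\bar f(X_s),$$
at the price of an error $\tau/2$ in $G_j$.

For $\Psi_3$ the resulting tensor is $\pi(rA_j)$. For the other two criteria, applying the Stein operator to (2.1) shows that it is
$$\operatorname{Sym}\sum_{i=1}^d\Big(e_i\otimes e_i\otimes\pi(rA_{j-2})-e_i\otimes\pi(r\,\partial_iU\,A_{j-1})\Big).$$
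Both $\ell$ and $\ell\,\partial_iU(X_0)$ have polynomial $L^8$ norm. Lemmas 5 and 3 then give an accessible $S_j$ with $\|\operatorname{Sym}S_j-G_j\|\le\tau$. Lemma 4 gives a symmetric $T_j$ with
$$\|T_j\|\le1,\qquad\langle G_j,T_j\rangle\ge[G_j]-3\tau .$$

By Lemma 1, $\|\langle T_j,A_j\rangle\|_W\le3\cdot32^k$. Lemma 2 gives a polynomial $p_j$ so close to $\langle T_j,A_j\rangle$ that
$$\|p_j\|_W\le4\cdot32^k,\qquad \pi(\rho\,\mathcal Lp_j)\ge[G_j]-4\tau .$$
By (7.4), the function $\psi=\Lambda\sum_jp_j$ satisfies
$$\|\psi\|_W\le W_0,\qquad\pi(\rho\,\mathcal L\psi)\ge\pi(\rho\,\mathcal L\varphi^*)-\varepsilon/4\quad\text{for all }\varphi^*\in\mathcal P_k(B). \tag{7.5}$$

**Step 4. Convergence and cost.** Let
$$D=3(66\kappa\sqrt d\,W_0)^2,\qquad \gamma=\frac{\varepsilon}{4D},\qquad N=\lceil\gamma^{-1}\log(12B^2/\varepsilon)\rceil .$$
The iterates are convex combinations, so $\|\varphi_l\|_W\le W_0$ for all $l$. Fix $\varphi^*\in\mathcal P_k(B)$ and put $\Delta_l=\Psi(\varphi_l)-\Psi(\varphi^*)$. The two inequalities in (7.2), together with (7.3) and (7.5), give
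$$\Delta_{l+1}\le(1-\gamma)\Delta_l+\gamma\varepsilon/2+\gamma^2D .$$
Since $\Delta_0\le3B^2$, we get $\Delta_N\le3B^2e^{-\gamma N}+3\varepsilon/4\le\varepsilon$.

All ranks, iteration counts and sample sizes depend on norm bounds fixed in advance, and not on circuit sizes. Circuits therefore grow only additively, both here and in the loop of Lemma 4. The total number of random estimates is polynomial. Averaging polynomially many copies of each makes them all accurate with probability at least $1-\delta/2$. The algorithm stops if a prescribed rank bound is exceeded, which happens only when an estimate has failed. Lemma 6 accounts for the remaining $\delta/2$. ∎

### 7.2. Auxiliary results

Throughout this subsection we assume (PI). The accuracy parameter $\tau\in(0,1)$ has $1/\tau$ polynomial. "With high probability" means that the failure probability can be made the reciprocal of any polynomial quantity at polynomial cost.

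**Lemma 1.** *Let $q\ge2$ be a power of two and let $\mathbb H$ be a Euclidean space. If $F:\mathbb R^d\to\mathbb H$ is $C^1$ with polynomially growing gradient, then*
$$\|F-\pi(F)\|_q\le q\|\nabla F\|_q .$$
*Consequently $\|T\cdot A_j\|_q\le q^j\|T\|$ for all $T\in\mathbb H\otimes\mathbb T_j$.*

*Proof.* Let $G=\|F-\pi(F)\|$. For $q=2$, apply (PI) to each coordinate. Applying (PI) to $G^q$ and using Hölder's inequality gives
$$\|G\|_{2q}^{2q}\le\|G\|_q^{2q}+q^2\|G\|_{2q}^{2q-2}\|\nabla F\|_{2q}^2 .$$
Hence $\|G\|_{2q}^2\le\|G\|_q^2+q^2\|\nabla F\|_{2q}^2$, and the first claim follows by induction on $q$.

For the second claim we may take $T$ symmetric in its last $j$ indices. For $j\ge1$, the function $T\cdot A_j$ has mean zero and gradient $T\cdot A_{j-1}$. Induct on $j$, enlarging $\mathbb H$ to $\mathbb H\otimes\mathbb R^d$. ∎

**Lemma 2.** *Let $T\in\mathbb T_j$, $j\ge1$, be symmetric, given by a circuit, with $\|T\|\le1$. From polynomially many independent draws from $\pi$ we can build a circuit for a polynomial $p$ such that $\|p-\langle T,A_j\rangle\|_W\le\tau$ with high probability.*

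*Proof.* Put $\nu_i=(-1)^{i-1}/\big(i\binom ji\big)$ for $1\le i\le j$, and
$$Q_T(z_1,\dots,z_j)=\frac1{j!}\sum_{\phi}\nu_{|\operatorname{im}\phi|}\;T[z_{\phi(1)},\dots,z_{\phi(j)}].$$
The sum runs over the $j^j$ maps $\phi$ from $\{1,\dots,j\}$ to itself. Up to normalisation, this is Fisher's unbiased estimator of a cumulant. We claim that
$$Q_T(z)=\mathrm{const}+\sum_{a\in\mathbb N_0^j,\ a_1+\dots+a_j=j}\nu_{|\operatorname{supp}a|}\,\langle T,A_{a_1}(z_1)\otimes\dots\otimes A_{a_j}(z_j)\rangle. \tag{7.6}$$

To prove this, let $\Phi(y)=\sum_{J\ne\emptyset}\nu_{|J|}\prod_{l\in J}(y_l-1)$ for $y\in\mathbb R^j$. On the diagonal, $\Phi$ is the Taylor polynomial of degree $j$ of the logarithm at $1$. The function $\Phi(ty)-\Phi(y)-\log t$ is symmetric and affine in each $y_l$, so it has the form
$$\sum_J\alpha_{|J|}(t)\prod_{l\in J}(y_l-1).$$
Its restriction to the diagonal vanishes to order $j+1$ at $t=y_l=1$. This forces $\alpha_i(t)=O(|t-1|^{j+1-i})$, so the whole function vanishes to that order. Substitute $t=1/M(\theta)$ and $y_l=e^{\langle\theta,z_l\rangle}$, and compare terms of degree $j$ in $\theta$. This proves (7.6) for $T=\theta^{\otimes j}$, and by linearity for all symmetric $T$.

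For independent $z_l\sim\pi$, consider the random polynomial
$$x\mapsto j\,\big[Q_T(x,z_2,\dots,z_j)-Q_T(z_1,\dots,z_j)\big].$$
By (7.6) its mean is $\langle T,A_j(x)\rangle$. The sum in (7.6) has at most $4^j$ terms. Applying Lemma 1 in one variable at a time shows that this polynomial and its first two derivatives have $L^{32}$ norm at most $C^j$, jointly in $(x,z)$.

Let $p$ be the average of $N$ independent copies. The Marcinkiewicz–Zygmund inequality gives $\mathsf E\|p-\langle T,A_j\rangle\|_W\le C^j/\sqrt N$, and Markov's inequality completes the proof. ∎

**Lemma 3.**
1. *A signed sum of $N$ tensors that are $H$-accessible is $N^3H$-accessible.*
2. *If $S$ is $H$-accessible, so is $e_l\otimes S$.*
3. *A tensor $S\in\mathbb T_j$ given by a circuit is $C^j(1+\|S\|)^4$-accessible.*

*Proof.* For part 1, take $N$ times the sum of the operators $\Gamma_i$. For part 2, keep $\Gamma_0,\dots,\Gamma_j$ and add $\Gamma_{j+1}=e_le_l^\top\otimes\Gamma_j$.

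For part 3, define $\langle w,\Gamma_iw'\rangle=\langle S\cdot w,S\cdot w'\rangle$, so that $\operatorname{tr}\Gamma_i=\|S\|^2$. Let $g,g',g''$ be independent lists of $j-i$, $i$ and $i$ standard Gaussian vectors. Then
$$S[g,g']\,w[g']\,S[g,g'']\,w'[g'']$$
is unbiased for $\langle w,\Gamma_iw'\rangle$. When $i=j$, the product $S[g']\,w[g']$ is unbiased for $\langle S,w\rangle$. The variances are bounded by Gaussian hypercontractivity, which gives $\|F\|_8\le7^{j/2}\|F\|_2$ for Gaussian polynomials of degree at most $j$. ∎

**Lemma 4.** *Let $S\in\mathbb T_j$ be $H$-accessible with $H$ polynomial. In polynomial time we can find a circuit for a symmetric $T$ with $\|T\|\le1$ such that $\langle S,T\rangle\ge[S]-\tau$ with high probability.*

*Proof.* **Step 1. A tensor train without symmetry.** Put $\eta=\tau/(4j)$ and $V_0=\mathbb R$. Given $V_{i-1}\subset\mathbb T_{i-1}$, estimate the compression of $\Gamma_i$ to $\mathbb R^d\otimes V_{i-1}$ by a symmetric matrix, within $\eta^2$ in operator norm. Let $V_i$ be spanned by the eigenvectors of the estimate with eigenvalue at least $2\eta^2$.

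On unit vectors of $V_i$ the quadratic form of $\Gamma_i$ is at least $\eta^2$, so $\dim V_i\le H/\eta^2$. On unit vectors of the orthogonal complement of $V_i$ in $\mathbb R^d\otimes V_{i-1}$, it is at most $3\eta^2$. All basis vectors used are tensor trains of rank at most $1+H/\eta^2$, so the required estimators are available.

Let $\Pi_i$ be the projection onto $V_i$. For a unit vector $u$ define
$$w_0=1,\qquad w_i=\Pi_i(u\otimes w_{i-1}),\qquad y_i=u\otimes w_{i-1}-w_i .$$
All these tensors have norm at most one, and
$$u^{\otimes j}=w_j+\sum_{i=1}^ju^{\otimes(j-i)}\otimes y_i .$$
By (7.1), $\|S\cdot y_i\|\le2\eta$. Hence $[S]\le\|\Pi_jS\|+\tau/2$.

Estimate $\Pi_jS$ within $\tau/4$ by some $\hat S\in V_j$. The tensor train $T=\hat S/\|\hat S\|$, or $T=0$ if $\hat S=0$, satisfies $\langle S,T\rangle\ge[S]-\tau$.

**Step 2. Symmetrisation.** Symmetrising this $T$ could destroy its correlation with $S$, so we introduce a multiplier. Put $N=\lceil4H/\tau^2\rceil$ and $\Xi_1=0$. For $l=1,\dots,N$, apply Step 1 to $S-\Xi_l$ with accuracy $\tau/2$, obtaining $T_l$, and set
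$$\Xi_{l+1}=\Xi_l+\tfrac\tau2\,(T_l-\operatorname{Sym}T_l).$$
Each $\Xi_l$ has norm at most $N$. It has a circuit of polynomial size, because symmetrisation costs a factor $j!$. By Lemma 3, $S-\Xi_l$ is accessible, uniformly in $l$. Moreover $\operatorname{Sym}\Xi_l=0$, so $[S-\Xi_l]=[S]$.

With $\Xi^*=S-\operatorname{Sym}S$, the guarantee of Step 1 reads
$$\langle S,\operatorname{Sym}T_l\rangle+\langle\Xi^*-\Xi_l,T_l\rangle\ge[S]-\tau/2 .$$
Since $\Xi^*-\Xi_l$ is orthogonal to symmetric tensors,
$$\|\Xi^*-\Xi_{l+1}\|^2\le\|\Xi^*-\Xi_l\|^2-\tau\langle\Xi^*-\Xi_l,T_l\rangle+\tau^2/4 .$$
Also $\|\Xi^*\|^2\le\|S\|^2\le H$, by (7.1) with $i=0$. Summing over $l$ shows that the average of $\langle\Xi^*-\Xi_l,T_l\rangle$ is at most $H/(N\tau)+\tau/4\le\tau/2$. Therefore $T=N^{-1}\sum_l\operatorname{Sym}T_l$ has the required properties. ∎

**Lemma 5.** *Let $\ell=\ell(X_0,\dots,X_{n_0})$ be computed by a circuit from the recorded data, with $n_0$ and $\|\ell\|_8$ polynomial. Put $r(x)=\mathsf E_x[\ell]$. For each $j\le k$ there is an accessible $S\in\mathbb T_j$ with*
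$$\|\operatorname{Sym}S-\pi(rA_j)\|\le\tau .$$

*Proof.* **Step 1. A time-ordered expansion.** Let
$$\mathcal E_t(\theta)=\exp\big(\sqrt h\langle\theta,\xi_t\rangle-h\|\theta\|^2/2\big).$$
Then $e^{\langle\theta,X_0\rangle}\mathcal E_1(\theta)=e^{\langle\theta,Y_1\rangle-h\|\theta\|^2/2}$. In stationarity, $Y_1$ given $X_1$ has law $\mathcal N(X_1,hI)$. The conditional expectation of this product given $X_1$ is therefore $e^{\langle\theta,X_1\rangle}$. Iterating with the Markov property gives, for small $\theta$,
$$\mathsf E\Big[e^{\langle\theta,X_0\rangle}\prod_{t=1}^m\mathcal E_t(\theta)\;r(X_m)\Big]=\pi\big(e^{\langle\theta,\cdot\rangle}r\big). \tag{7.7}$$

We take $m=\lceil C_1k^2h^{-1}\log K\rceil$ with $C_1$ large, and put $\lambda=mh$. Both $m$ and $\lambda^k$ are polynomial.

Expand $\mathcal E_t(\theta)=1+\sum_{a\ge1}\langle\zeta_{t,a},\theta^{\otimes a}\rangle$. Here $\zeta_{t,a}$ is $h^{a/2}/a!$ times the $a$-th Hermite tensor of $\xi_t$. It is centred, and $\mathsf E\langle T,\zeta_{t,a}\rangle^2\le h^a\|T\|^2$.

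For a list $\mathbf a=(a_1,\dots,a_p)$ of positive integers with sum $|\mathbf a|\le k$, define
$$I^t_{\mathbf a}=\sum_{1\le t_1<\dots<t_p\le t}\zeta_{t_1,a_1}\otimes\dots\otimes\zeta_{t_p,a_p},\qquad F^t_{\mathbf a}(x)=\mathsf E_x\big[I^t_{\mathbf a}\,r(X_t)\big],$$
with $I^t_\emptyset=1$. The $\xi_t$ are independent of each other and of $X_0$, so distinct terms of $I^t_{\mathbf a}$ are orthogonal. For $t\le m$ this gives the first bound below, and the second follows by duality:
$$\mathsf E_x\langle T,I^t_{\mathbf a}\rangle^2\le\lambda^kh^{|\mathbf a|-p}\|T\|^2,\qquad\|F^t_{\mathbf a}\|_2^2\le\lambda^kh^{|\mathbf a|-p}\|r\|_2^2 . \tag{7.8}$$

Divide (7.7) by $M(\theta)$ and compare terms of degree $j$. Exponential integrability justifies differentiating under the expectation, and we obtain
$$\pi(rA_j)=\operatorname{Sym}\sum_{i=0}^j\ \sum_{|\mathbf a|=j-i}\pi(A_i\otimes F^m_{\mathbf a}). \tag{7.9}$$
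The double sum has at most $2^k$ terms.

**Step 2. Negligible terms.** For $i\ge1$, Lemma 1 and duality give
$$\|\pi(A_i\otimes F^m_{\mathbf a})\|\le2^i\|F^m_{\mathbf a}-\pi(F^m_{\mathbf a})\|_2 .$$
Let $\mathsf D_aF(x)=\mathsf E_x[\zeta_{1,a}\otimes F(X_1)]$. This operator is an $L^2$ contraction that annihilates constants, and
$$F^m_{\mathbf a}=\sum_{t_1<\dots<t_p}\mathsf P^{t_1-1}\mathsf D_{a_1}\mathsf P^{t_2-t_1-1}\cdots\mathsf D_{a_p}\mathsf P^{m-t_p}r .$$
After centring, every power of $\mathsf P$ has on its left a contraction that annihilates constants. The $p+1$ exponents sum to $m-p$, so one of them is at least $m/(4k)$. By (4.1), the terms of (7.9) with $i\ge1$ contribute at most
$$(4m)^ke^{-\lambda/(8k)}\|r\|_2\le(4m)^kK^{-C_1k/8}\|r\|_2\le\tau/2$$
when $C_1$ is large enough.

Next consider the terms with $i=0$ in which some $a_l$ exceeds a threshold $a_*$. For these, $|\mathbf a|-p\ge a_*$. By (7.8) they contribute at most $2^k\lambda^{k/2}h^{a_*/2}\|r\|_2$. Choose the least $a_*\ge1$ for which the known bound on $\|r\|_2$ makes this at most $\tau/2$. Then $d^{a_*}\le h^{-a_*}$ is polynomial.

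Let $S$ be the sum of the remaining tensors $S_{\mathbf a}=\pi(F^m_{\mathbf a})$. By Lemma 3 it suffices to show that each $S_{\mathbf a}$ is accessible.

**Step 3. The operators $\Gamma_i$.** Split the list as $\mathbf a=(\mathbf b,\mathbf c)$, where either part may be empty. For $i=|\mathbf c|$ define
$$\langle w,\Gamma_iw'\rangle=\lambda^k\sum_{t=0}^m\pi\big(\langle w,F^t_{\mathbf c}\rangle\langle w',F^t_{\mathbf c}\rangle\big).$$
Its trace is polynomial by (7.8).

If $\mathbf b$ is empty, the first inequality in (7.1) follows from Jensen's inequality and the term $t=m$. Otherwise, decompose according to the last time used by $\mathbf b$. The Markov property gives
$$\langle S_{\mathbf a},v\otimes w\rangle=\sum_{t=1}^m\mathsf E\big[\langle v,I^t_{\mathbf b}-I^{t-1}_{\mathbf b}\rangle\,\langle w,F^{m-t}_{\mathbf c}(X_t)\rangle\big].$$
The increments of $\langle v,I^t_{\mathbf b}\rangle$ are orthogonal, and their second moments sum to at most $\lambda^k\|v\|^2$. The Cauchy–Schwarz inequality now gives (7.1).

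Every other index has the form $i+s$, with $i$ as above and $1\le s<a_*$. Write $w=\sum_\alpha e_\alpha\otimes w_\alpha$, where $e_\alpha$ runs over the $d^s$ basis tensors of $\mathbb T_s$. Since $\|S_{\mathbf a}\cdot w\|\le\sum_\alpha\|S_{\mathbf a}\cdot w_\alpha\|$, we may take
$$\Gamma_{i+s}=d^s\,\mathrm{Id}\otimes\Gamma_i .$$
This operator has polynomial trace, and its estimators are sums of $d^s$ rescaled estimators for $\Gamma_i$.

**Step 4. The estimators.** For $\|w\|\le1$ put
$$Z^t_w=\langle w,I^t_{\mathbf c}\rangle\,\ell(X_t,\dots,X_{t+n_0}).$$
Then $\mathsf E[Z^t_w\mid X_0]=\langle w,F^t_{\mathbf c}(X_0)\rangle$. Hölder's inequality, hypercontractivity and (7.8) give $\|Z_w^t\|_4\le(7\lambda)^{k/2}\|\ell\|_8$, which is polynomial. Taking $\mathbf c=\mathbf a$ and $t=m$ gives the estimator of $\langle S_{\mathbf a},w\rangle$.

Now place time zero in the middle of a segment. In the Markov sequence
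$$\dots,X_{-1},Y_0,X_0,Y_1,X_1,\dots$$
every adjacent pair consisting of an $X$ and a $Y$ has the same joint law. Given $X_0$, the reversed path $\check X_t=X_{-t}$, $\check Y_t=Y_{1-t}$ is therefore an independent copy of the forward path. Let $\check Z^t_{w'}$ be the same statistic computed from the reversed path. Then
$$\mathsf E\big[Z^t_w\,\check Z^t_{w'}\big]=\pi\big(\langle w,F^t_{\mathbf c}\rangle\langle w',F^t_{\mathbf c}\rangle\big),$$
and the product has polynomial variance. Summing over $t$ and multiplying by $\lambda^k$ gives the estimator for $\Gamma_i$.

It remains to compute $\langle w,I^t_{\mathbf c}\rangle$ for a tensor train $w$. Let $N_l(t)$ be the matrix obtained by contracting the factors of $w$ in the $l$-th block with $\zeta_{t,c_l}$, which has at most $d^{a_*}$ entries. Set $y_0\equiv1$, $y_l(0)=0$ for $l\ge1$, and
$$y_l(t)=y_l(t-1)+y_{l-1}(t-1)N_l(t).$$
For the last block, $y_l(t)$ is the required value, and the recursion takes polynomial time. ∎

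**Lemma 6.** *Polynomially many segments of a stationary trajectory, separated by suitable gaps of polynomial length, are jointly within total variation distance $\delta/2$ of independent stationary segments.*

*Proof.* Replace the initial states by independent draws, one segment at a time. For $N$ segments and gaps of length $g$, this bounds the distance by $N\beta(g)$, where
$$\beta(g)=\int\|\mathsf P^g(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx).$$

By (PI) the covariance of $\pi$ is at most $I$. The mutual information therefore satisfies
$$\mathcal I(X_0;X_1)\le\mathcal I(X_0;Y_1)\le d/(2h).$$
Let $q_x$ be the density of $\mathsf P(x,\cdot)$ with respect to $\pi$. Since $q\log q\ge-1$, the part of $q_x$ on $\{q_x>e^s\}$ has average mass at most $(1+d/(2h))/s$. The remaining part has $L^2$ norm at most $e^{s/2}$. By (4.1),
$$\beta(g)\le\frac{2+d/h}{s}+e^{s/2}(1+h)^{-(g-1)} .$$
Choose first $s$ and then $g$, both polynomial. ∎

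### 7.3. Proof of Theorem 2

Strong convexity gives (PI) and (SG). It also gives $\pi(\|x\|^2)\le\pi(\langle x,\nabla U\rangle)=d$.

**Step 1. Generating the trajectory.** Given $y$, iterate the contraction $z\mapsto y-h\nabla U(z)$ from $z=y$ until
$$\|z-y+h\nabla U(z)\|\le\sqrt h .$$
This takes $O(\log(2+\|y\|/h))$ iterations. Propose $x\sim\mathcal N(y-h\nabla U(z),hI)$ and accept with probability
$$\exp\big(-U(x)+U(z)+\langle\nabla U(z),x-z\rangle\big).$$
By convexity this is an exact rejection sampler for the proximal step. By Jensen's inequality it accepts with probability at least $e^{-\kappa h(d+1)/2}\ge e^{-1/4}$.

Start the chain from $\mathcal N(0,\kappa^{-1}I)$, whose density with respect to $\pi$ is at most $\kappa^{d/2}$. This bound persists in time, so $\mathsf E\|Y_t\|\le2\kappa^{d/2}\sqrt d$. Each step therefore has expected cost polynomial in $d$ and $\kappa$. By (4.1), a burn-in polynomial in $d$ and $\kappa$ brings the chain within total variation distance $0.01$ of stationarity. We stop if the total cost exceeds $100$ times the bound on its expectation.

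**Step 2. Learning the target.** The quadratic part of $U$ has Hessian of norm at most $\kappa+BR^2$ and gradient at $\bar x$ of norm at most $\kappa\sqrt d+BR$. It therefore lies in $\mathcal P_2(C_Rd\kappa B)$. Lemma 1 gives $\|U-U(0)\|_{16}\le C\kappa d$.

Let $\eta\in(0,1)$. Approximate the network part of $U$ as in (A.1) below, and apply Theorem 1 with $\Psi_3$ to the function $U-U(0)$. With probability at least $0.99$ we obtain an explicit $\hat U$ with
$$\operatorname{Var}_\pi(U-\hat U)\le\eta^2,$$
at cost $C_R(d\kappa B/\eta)^{C_2}$ for an absolute constant $C_2\ge1$.

If $f\in\mathcal N_\sigma(B,R)$, we obtain $\hat\varphi$ with $\operatorname{Var}_\pi(f-\hat\varphi)\le\eta^2$ in the same way. Take an independent $z\sim\pi$, and let $\hat f$ be $\hat\varphi+f(z)-\hat\varphi(z)$ clipped to $[-B,B]$. Then $\mathsf E_z\|f-\hat f\|_2^2\le2\eta^2$. For general $f$, put $\hat f=f$.

**Step 3. A coupled control variate.** Let $\mathsf Q$ be the lazy random-walk Metropolis kernel with proposal $\mathcal N(x,hI)$. For $I\preceq\nabla^2U\preceq\kappa I$ and $h=1/(4\kappa d)$, its spectral gap is at least $c/(\kappa d)$ [1]. Hence
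$$\|\mathsf Q^mf-\pi(f)\|_2\le\varepsilon/10\qquad\text{for some } m=O(\kappa d\log(B/\varepsilon)).$$

Take a further independent $x_0\sim\pi$; Lemma 6 supplies $z$ and $x_0$ up to total variation distance $0.01$. From $x_0$, run a chain $(Z_t)$ with kernel $\mathsf Q$. With the same random numbers, run a chain $(\hat Z_t)$ whose acceptance test uses $\hat U$ in place of $U$.

Let $\Delta=U-\hat U-\pi(U-\hat U)$. At a common state $x$ with proposal $y$, the two decisions differ with probability at most $|\Delta(x)|+|\Delta(y)|$. Averaged over $x_0$, the state $Z_t$ has law $\pi$. By convexity, its proposal has density at most $e^{h\|\nabla U\|^2/2}$ with respect to $\pi$.

The identity $\pi(e^{U-U(\cdot-v)})=1$ and smoothness give $\pi(e^{\langle v,\nabla U\rangle})\le e^{\kappa\|v\|^2/2}$. Averaging over $v\sim\mathcal N(0,2hI)$ yields
$$\pi\big(e^{h\|\nabla U\|^2}\big)\le(1-2h\kappa)^{-d/2}\le\sqrt2 .$$
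By the Cauchy–Schwarz inequality and a union bound, $\mathsf{Pr}(Z_m\ne\hat Z_m)\le3m\eta$. Consequently
$$\mathsf E\big(f(Z_m)-\hat f(\hat Z_m)\big)^2\le2\eta^2+12B^2m\eta\le14B^2m\eta .$$

**Step 4. The estimator.** Put $N_0=\lceil100B^2/\varepsilon^2\rceil$ and $N_1=\lceil1400B^2m\eta/\varepsilon^2\rceil$. Starting every run at the same $x_0$, add the following two averages:

- the average of $N_0$ independent copies of $\hat f(\hat Z_m)$;
- the average of $N_1$ independent copies of $f(Z_m)-\hat f(\hat Z_m)$.

The sum has conditional mean $\mathsf Q^mf(x_0)$. Given successful training, its mean squared error is at most $3\varepsilon^2/100$. All failure probabilities together are less than $1/4$.

The first average does not evaluate $U$, and it does not evaluate $f$ when $f\in\mathcal N_\sigma(B,R)$. The number of evaluations is therefore at most
$$C_R(d\kappa B)^C\big(\eta^{-C_2}+(1+\eta\,\varepsilon^{-2})\log^2(1/\varepsilon)\big).$$
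Taking $\eta=\varepsilon^{1/C_2}$ proves the theorem with $c=1/(2C_2)$. ∎

## Appendix A. Approximation of activation functions

We prove Corollary 1. A neuron has the form $\chi(Z)$, where $Z=\langle u,X-\bar x\rangle$ with $\|u\|=1$, and $\chi(z)=\sigma(wz+b)$ with $|w|\le R$. By (SG), $\|Z\|_q\le C\sqrt q$.

Lemma 1 gives $\|\langle u,\nabla U\rangle\|_4\le4\kappa$. For any function $\psi$ of one variable it follows that
$$\|\mathcal L[\psi(Z)]\|_2\le5\kappa\,|\psi|_*,\qquad\text{where }|\psi|_*=\max_{0\le i\le2}\|\psi^{(i)}(Z)\|_4 .$$
Only networks with $\Psi(\varphi)\le\Psi(0)\le3B^2$ matter. Replace each neuron of such a network by a polynomial within $1/E$ in the norm $|\cdot|_*$. This changes $\sqrt\Psi$ by at most $5\sqrt3\,\kappa B/E$, and hence increases $\Psi$ by at most $\varepsilon/2$. It remains to bound the degree and coefficients of these polynomials, and then apply Theorem 1 with accuracy $\varepsilon/2$.

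**Band-limited activations.** Let $p$ be the Taylor polynomial of $\chi$ of degree $k$ at zero. Its non-constant coefficients have absolute sum at most $e^R$. For $i\le2$,
$$|(\chi-p)^{(i)}(z)|\le R^{k+1}|z|^{k+1-i}/(k+1-i)! .$$
The moment bound on $Z$ then gives
$$|\chi-p|_*\le k^{-k/4}\qquad\text{for }k\ge k_0(R). \tag{A.1}$$
The least such $k$ with $k^{-k/4}\le1/E$ satisfies $k^k\le C_RE^8$.

**The other activations.** In each case $|\chi''(z)|\le C_R(1+|z|)$. Put $z_0=C_0\sqrt k$ with $C_0$ a large absolute constant. Let $q$ be a best uniform approximation to $\chi''$ on $[-z_0,z_0]$ of degree $k-2$, and let $\epsilon_k$ be its error.

On that interval $|q|\le C_Rz_0$. Chebyshev's extremal inequalities [12] give $|q(z)|\le C_Rz_0(2|z|/z_0)^k$ outside the interval. They also bound the absolute sum of the coefficients of $q$ by $C_RC^k$.

Let $p''=q$, $p(0)=\chi(0)$ and $p'(0)=\chi'(0)$. The difference $\chi-p$ and its first two derivatives are bounded by
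$$(1+z^2)\big(\epsilon_k+C_Rz_0(2|z|/z_0)^k\big).$$
For $C_0$ large enough, this gives $|\chi-p|_*\le C\epsilon_k+C_R2^{-k}$.

We bound $\epsilon_k$ by two classical results [12]. Jackson's theorem gives $\epsilon_k\le Cz_0\operatorname{Lip}(\chi'')/k$. Bernstein's theorem gives
$$\epsilon_k\le2s^{-1}(1+s)^{-(k-2)}\sup|\chi''|$$
when $\chi''$ is analytic inside the ellipse with foci $\pm z_0$ and parameter $1+s$. The supremum is taken over that ellipse, on which $|\operatorname{Im}z|\le sz_0$.

- For erf and GELU, $|\chi''(z)|\le C_R(1+|z|^2)e^{R^2(\operatorname{Im}z)^2}$. Taking $s=1/(4R^2C_0^2)$ gives $\epsilon_k\le C_Re^{-c_Rk}$.
- For tanh and softplus, $\chi''$ is bounded on $|\operatorname{Im}z|\le1/R$. Taking $s=1/(Rz_0)$ gives $\epsilon_k\le C_Re^{-c_R\sqrt k}$.
- For ReCU, $\chi''$ is Lipschitz, so $\epsilon_k\le C_R/\sqrt k$.

The required degrees are at most $C_R\log E$, $C_R\log^2E$ and $C_RE^2$ respectively, which gives the table. ∎

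## Appendix B. Linear classes and independent samples

**Proof of Proposition 1.** Fix an even $j>\max(s,1)$. Let $H_u$ be the normalised Hermite polynomial of degree $j$ in $\langle u,x\rangle$, so that $\pi(H_uH_{u'})=\langle u,u'\rangle^j$. The projection of $f_u$ onto the $j$-th Wiener chaos is $\alpha H_u$, where $\alpha^2=j^2/(e\,j!)$.

Let $\Pi$ be the projection onto the image of $\mathcal G$ in this chaos. For every $g\in\mathcal G$, the chaos component of $f_u-g$ has squared norm at least $\alpha^2(1-\|\Pi H_u\|_2^2)$. The Cauchy–Schwarz inequality for the Hilbert–Schmidt inner product gives
$$\mathsf E_u\|\Pi H_u\|_2^2\le\big(d^s\,\mathsf E\langle u,u'\rangle^{2j}\big)^{1/2}\le\big(d^s(2j/d)^j\big)^{1/2},$$
where $u'$ is an independent copy of $u$. The right side tends to zero as $d\to\infty$, which proves the first bound.

The operator $\mathsf P$ acts on the $j$-th chaos as multiplication by $(1+h)^{-j}$. That chaos therefore enters $hV_\infty$ with weight at least $h/(1-(1+h)^{-j})\ge1/j$, which proves the second bound. ∎

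**Proof of Proposition 2.** We use the embedding of Klivans and Kothari [19]. Map an example $(s,y)$ to $(x,y)$, where $x_i=s_i|g_i|$ and the $g_i$ are independent standard Gaussians. Put $\alpha=\frac12(\mathsf E|g_1|)^k$.

Run the supposed algorithm for its allotted time, treating $y$ as the value of $f$ at $x$, with $B=1$, $\varepsilon=\alpha^2/4$ and $\delta=1/10$. Let $\bar g$ be $g_{\hat\varphi}$ clipped to $[-1,1]$. Declare "parity" if the mean of $y\,\bar g(x)$ over $C\alpha^{-4}$ fresh examples exceeds $\alpha^2/8$. This takes time $(k^kd)^{O(1)}$. If the labels are fair coins, the test errs with probability at most $1/10$.

Suppose instead that the labels come from a set $J$. Divide $\mathbb R^d$ into cubes of side $\varrho$. Let $\chi$ be constant on each cube, with independent values $\pm1$ of mean $1/2$, and put
$$f(x)=\chi(x)\prod_{i\in J}\operatorname{sign}x_i .$$
As $\varrho\to0$, the sample points fall into distinct cubes with probability tending to one. The law of the examples labelled by $f$ then converges in total variation to the law of our examples. Moreover, $\pi(f)\to0$ and $\pi(f\prod_{i\in J}x_i)\to\alpha$ in probability.

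By polarisation, $\prod_{i\in J}x_i\in\mathcal P_k(k^{k/2}/k!)\subset\mathcal P_k(1)$. The function $\varphi^*=-(\alpha/k)\prod_{i\in J}x_i$ has $g_{\varphi^*}=\alpha\prod_{i\in J}x_i$, so $\Psi_2(\varphi^*)\to1-\alpha^2$. With probability at least $9/10-o(1)$, therefore,
$$\|f-\bar g\|_2^2\le\|f-g_{\hat\varphi}\|_2^2\le1-\alpha^2/2 .$$
This implies $\pi(f\bar g)\ge\alpha^2/4$. The test does not depend on $\varrho$, so letting $\varrho\to0$ shows that it declares "parity" with probability at least $4/5$. ∎

## References

[1] C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34, 2024.

[2] R. Assaraf, M. Caffarel. Zero-variance principle for Monte Carlo algorithms. *Phys. Rev. Lett.* 83, 1999.

[3] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

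[4] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. *STOC*, 2025.

[5] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

[6] D. Belomestny, A. Goldman, A. Naumov, S. Samsonov. Theoretical guarantees for neural control variates in MCMC. arXiv:2304.01111.

[7] D. Belomestny, L. Iosipoi, E. Moulines, A. Naumov, S. Samsonov. Variance reduction for Markov chains with application to MCMC. *Stat. Comput.* 30, 2020.

[8] D. Belomestny, E. Moulines, S. Samsonov. Variance reduction for additive functionals of Markov chains via martingale representations. *Stat. Comput.* 32, 2022.

[9] N. Bshouty, E. Mossel, R. O'Donnell, R. Servedio. Learning DNF from random walks. *J. Comput. Syst. Sci.* 71, 2005.

[10] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. arXiv:2202.06386.

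[11] E. Cornacchia, D. Mikulincer, E. Mossel. The benefits of temporal correlations: SGD learns k-juntas from random walks efficiently. arXiv:2605.10237.

[12] R. DeVore, G. Lorentz. *Constructive Approximation.* Springer, 1993.

[13] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[14] I. Diakonikolas, D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

[15] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616.

[16] M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3, 1956.

[17] R. Ge, H. Lee, J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. arXiv:1911.03043.

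[18] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

[19] A. Klivans, P. Kothari. Embedding hard learning problems into Gaussian space. *APPROX/RANDOM*, 2014.

[20] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

[21] J. Li, A. Liu. Clustering mixtures with almost optimal separation in polynomial time. arXiv:2112.00706.

[22] A. Mira, R. Solgi, D. Imparato. Zero variance Markov chain Monte Carlo for Bayesian estimators. *Stat. Comput.* 23, 2013.

[23] C. Oates, J. Cockayne, F.-X. Briol, M. Girolami. Convergence rates for a class of estimators based on Stein's method. *Bernoulli* 25, 2019.

[24] I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33, 2011.

[25] R. Pinto, R. Neal. Improving Markov chain Monte Carlo estimators by coupling to an approximating chain. Technical report, University of Toronto, 2001.

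[26] S. Si, C. Oates, A. Duncan, L. Carin, F.-X. Briol. Scalable control variates for Monte Carlo methods via stochastic optimization. arXiv:2006.07487.

[27] L. South, C. Oates, A. Mira, C. Drovandi. Regularized zero-variance control variates. *Bayesian Anal.* 18, 2023.

[28] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM* 62, 2015.

[29] R. Wan, M. Zhong, H. Xiong, Z. Zhu. Neural control variates for variance reduction. arXiv:1806.00159.

[30] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
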